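# BACKWARD STABLE SOLUTION IN SUBEXPONENTIAL TIME OF SPARSE, FIXED-PRECISION P₀ LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear complementarity problems whose matrix is an integer P₀ matrix of order $n$, with at most $d$ nonzeros per row and entries of modulus at most $\omega$. We prove that a solution with normwise backward error $\delta$ can be computed deterministically in time $\exp(O(\sqrt{nd\log(n\omega/\delta)}\,\log^2L))$, where $L$ is the input length. No condition number enters this bound. For problems on the unit cube with a rational P₀ matrix whose entries lie in $[-1,1]$, all but a fixed fraction of the conditions can be met to inverse polynomial accuracy in quasi-polynomial time, if $d$ is fixed. Both results follow from a separator theorem: if a regularized sparse P₀ matrix is very ill-conditioned, then deleting a few indices makes it block triangular up to small entries. We apply the first result to the optimization of a smooth function over a parametric problem of this kind with a P matrix. Under a bounded level set assumption, we compute a strongly stationary point of a nearby program.

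**Key words.** linear complementarity, P matrix, backward error, subexponential algorithm, MPCC, elastic mode.

**AMS subject classifications.** 90C33, 90C60, 65K15.

## 1. Introduction

The P property is a standard hypothesis for the global analysis of mathematical programs with complementarity constraints (MPCCs) [15]. Anitescu [1] showed that it forces the accumulation points of an elastic mode approach to be feasible. The same work uses backward error to interpret the outcome in finite arithmetic, by asking whether a point is stationary for a nearby problem. Taken together, these two ideas lead to a quantitative question. Does the P property make it possible to solve a nearby problem quickly?

The feasibility proof in [1] is a compactness argument. A direct quantitative version of it involves a condition number that can be exponential in the dimension, even for linear constraints with two small integer coefficients per row. The question is therefore already present for the linear complementarity problem (LCP).

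For general P matrices, the known bounds that involve no condition number are exponential. Examples are the algorithms for unique sink orientations [21] and the randomized $O(1.4143^n)$ bound of [8]. Interior point methods are polynomial in the input length and the handicap of the matrix [12]. Recent work replaces the handicap by its optimal value under row scaling [6] and sharpens the iteration bounds [16]. The optimized handicap, however, is still exponential on the class considered here (Section 2.3). Subexponential algorithms are known for subclasses with additional structure, such as the one arising from simple stochastic games [14].

In this work we use only the P₀ property and sparsity. Let $n$ be the order of the matrix, $d$ the largest number of nonzeros in a row, and $L$ the input length.

1. For an integer P₀ matrix with entries of modulus at most $\omega$, we attain backward error $\delta$ in time $\exp(O(\sqrt{ndb}\,\log^2L))$, where $b=\log(n\omega/\delta)$. If we know only that there are at most $m\ge n$ nonzeros, the time is $\exp(O((mnb)^{1/3}\log^2L))$ (Theorem 3.5).
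2. For a problem on $[0,1]^n$ with a rational P₀ matrix whose entries lie in $[-1,1]$, we meet all but $\gamma n$ of the conditions to accuracy $\delta$ in time $L^{O(1)}\exp(O(d\gamma^{-1}\log^2n\,\log(n/\delta)))$ (Theorem 4.1).

If $\omega$, $1/\delta$, and $L$ are polynomial in $n$, the first result gives the time $2^{\tilde O(\sqrt n)}$ for fixed $d$. It is subexponential whenever $m\le n^{2-c}$ for a constant $c>0$. To our knowledge, no subexponential bound was known for either task, even for P matrices. Sparsity alone is not expected to suffice. Two-action polymatrix games of bounded degree are sparse LCPs on the cube. They are PPAD-hard at constant accuracy [19], and meeting almost all of their conditions is conjectured to take nearly exponential time [3].

The main new ingredient is Theorem 2.3, which turns a very ill-conditioned Newton matrix into a small directed separator. We run a Newton method until it either succeeds or meets such a matrix, and in the second case we split the problem. The separator variables are found by nested bisection. The resulting square root trade-off resembles the one used by Gärtner, Haslebacher, and Hoang for the ARRIVAL problem [10]. The other tools that we borrow are credited where they appear.

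We do not obtain a polynomial bound. Nor do we obtain a subexponential bound for dense matrices or for exact solutions. Our guarantees concern residuals, and not the distance to a solution.

## 2. Ill-Conditioning Forces a Small Separator

In this section we prove the structural result on which both algorithms rest. Logarithms are in base 2, $\|\cdot\|$ is the Euclidean or the spectral norm, and $n\ge2$. We write $M_{UV}$ for the submatrix with rows $U$ and columns $V$.

### 2.1. The P₀ Property

**Definition (P₀ and P matrices)** [5]. A square matrix is a P₀ matrix if its principal minors are nonnegative, and a P matrix if they are positive.

Until Section 3.3 we make the following assumption.

**A1** $M\in\mathbb R^{n\times n}$ is a P₀ matrix with $|M_{ij}|\le1$ for all $i,j$.

Fix $\varepsilon\in(0,1]$. We call a diagonal matrix $\Delta$ *admissible* if its diagonal entries $\Delta_i$ lie in $[\varepsilon,2/\varepsilon]$. We put
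$$\alpha=2n/\varepsilon,\qquad \Gamma=(\alpha/\varepsilon)^n .$$
For any index set $J$ and any nonnegative diagonal $\Delta$, we have
$$\det(M_{JJ}+\Delta)=\sum_{K\subset J}\det M_{KK}\prod_{i\in J\setminus K}\Delta_i\ \ge\ \prod_{i\in J}\Delta_i. \tag{2.1}$$
Since this determinant is the product of the singular values, every admissible $\Delta$ satisfies
$$\|M_{JJ}+\Delta\|\le\alpha,\qquad \|(M_{JJ}+\Delta)^{-1}\|\le\Gamma. \tag{2.2}$$

The inverse can be exponentially large. The next lemma shows that its large entries respect an ordering of the indices. The cycle estimate in the proof is a weak form of a theorem of Rump [20], which we prove for completeness.

**LEMMA 2.1.** *Let $\Delta$ be admissible and let $G=(M_{JJ}+\Delta)^{-1}$. There exist integers $\lambda_i$, $i\in J$, such that*
$$|G_{ij}|\le\alpha\,2^{\lambda_i-\lambda_j},\qquad i,j\in J. \tag{2.3}$$
*For rational data they can be computed in polynomial time.*

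**Proof** Let $i_1,\dots,i_k$ be distinct indices, with subscripts read modulo $k$. Assume that
$$\zeta=\Big(\prod_{a=1}^k|G_{i_ai_{a+1}}|\Big)^{1/k}>0 .$$
We first show that $\zeta\le n/\varepsilon$. Choose $s_a>0$ with $|G_{i_ai_{a+1}}|s_{a+1}=\zeta s_a$. This is possible by the definition of $\zeta$. Let $v_{i_a}=s_a\xi_a$, where the $\xi_a$ are independent and uniform on $[-1,1]$, and let the other components of $v$ be zero.

Conditionally on all the variables except $\xi_{a+1}$, the number $(Gv)_{i_a}$ is uniform on an interval of length $2\zeta s_a$. Hence $|(Gv)_{i_a}|<t\zeta s_a$ has probability at most $t$. For $0<t<1/k$ there is thus a $v$ such that $u=Gv$ is nonzero and $|u_i|\ge t\zeta|v_i|$ for all $i$.

We can then write $v=Eu$, with $E$ diagonal and $|E_i|\le1/(t\zeta)$. It follows that $(M_{JJ}+\Delta-E)u=0$. By (2.1), some diagonal entry of $\Delta-E$ is nonpositive, so $t\zeta\le1/\varepsilon$. Letting $t\to1/k$, we obtain $\zeta\le n/\varepsilon$.

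Give each pair $(i,j)$ with $G_{ij}\ne0$ the weight $g_{ij}=\lfloor\log(\varepsilon|G_{ij}|/n)\rfloor$. We have shown that no directed cycle, loops included, has positive weight. Let $\lambda_i$ be the largest weight of a possibly empty path starting at $i$. The Bellman–Ford algorithm computes these numbers. They satisfy $g_{ij}\le\lambda_i-\lambda_j$, which gives (2.3). ⋄

The second lemma is an approximate form of the nullity theorem for a matrix and its inverse [9].

**LEMMA 2.2.** *Let $A$ be invertible, with $\|A\|\le\alpha$ and $G=A^{-1}$. Let $U,Y,V$ partition its indices, and assume that $\|G_{UV}\|\le\tau\le1/(2\alpha)$. Then every subspace $\mathcal X\subset\mathbb R^V$ of dimension $|Y|+1$ contains a vector $v\neq0$ with $\|A_{UV}v\|\le2\tau\alpha^2\|v\|$.*

**Proof** The vectors $z=(u,0,v)$ with $u\in\mathbb R^U$ and $v\in\mathcal X$ form a space of dimension $|U|+|Y|+1$. For some nonzero $z$ in this space, $Az$ vanishes on $U\cup Y$. Then $u=G_{UV}(Az)_V$, so $\|u\|\le\tau\alpha(\|u\|+\|v\|)$. Therefore $\|u\|\le2\tau\alpha\|v\|$, and $v\ne0$. The conclusion follows from $A_{UV}v=-A_{UU}u$. ⋄

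### 2.2. The Separator Theorem

Fix an integer $d\ge1$ and numbers $\eta,\theta\in(0,1]$. We call an entry of $M$ *strong* if its modulus is at least $\eta$. We define
$$h=\Big\lceil\log\frac{32n^4}{\varepsilon^3\eta}\Big\rceil,\qquad \kappa=2^{\lceil24\,dh\,(\log n)/\theta\rceil}. \tag{2.4}$$

**Definition (witness).** A witness for an index set $J$ is an admissible $\Delta$ such that $(M_{JJ}+\Delta)^{-1}$ has an entry of modulus greater than $\kappa$.

**THEOREM 2.3.** *Assume **A1**, and assume that $M_{JJ}$ has at most $d$ nonzeros per row. If $J$ has a witness, then there is a partition $J=U\cup Z\cup V$, with $U$ and $V$ nonempty, such that $M_{UV}$ has no strong entry and*
$$|Z|\le\theta\min\{|U|,|V|\}.$$
*For rational data, the partition can be computed from the witness in polynomial time.*

**Proof: A thin layer.** Let $A=M_{JJ}+\Delta$, where $\Delta$ is the witness, and let $G=A^{-1}$. Take $\lambda$ from Lemma 2.1, shifted so that $\min_i\lambda_i=0$. Put $\varphi=\theta/(8d)$ and $T=\lfloor\max_i\lambda_i/h\rfloor$. From (2.3), and since $\alpha\le2^h$, we have $\max_i\lambda_i\ge\log\kappa-h$. Because $(\log n)/\varphi\ge8$, it follows that
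$$T>3(\log n)/\varphi-2>1+2(\log n)/\varphi. \tag{2.5}$$

Define
$$Y_s=\{i:\ sh\le\lambda_i<(s+1)h\},\qquad U_s=\bigcup_{t<s}Y_t,\qquad V_s=\bigcup_{t>s}Y_t .$$
The sets $Y_0$ and $Y_T$ are nonempty. We claim that some $s\in\{1,\dots,T-1\}$ satisfies
$$|Y_s|\le\varphi\,\sigma,\qquad\text{where }\sigma=\min\{|U_s|,|V_s|\}. \tag{2.6}$$
The argument is the usual region growing [13]. Assume that no such $s$ exists. Whenever $|U_s|\le|V_s|$, we then have $|U_{s+1}|>(1+\varphi)|U_s|$. Since $\log(1+\varphi)\ge\varphi$, this happens for at most $(\log n)/\varphi$ values of $s$. For the other values we have $|V_{s-1}|>(1+\varphi)|V_s|$, and the same count applies. This contradicts (2.5).

Fix $s$ as in (2.6). For $i\in U_s$ and $j\in V_s$ we have $\lambda_i-\lambda_j<-h$. Therefore $\|G_{U_sV_s}\|\le\tau:=n\alpha2^{-h}$. By (2.4), $2\tau\alpha^2\le\eta/2$, and in particular $\tau\le1/(2\alpha)$. Since $A_{U_sV_s}=M_{U_sV_s}$, Lemma 2.2 shows that every subspace of $\mathbb R^{V_s}$ of dimension $|Y_s|+1$ contains a $v\ne0$ with
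$$\|M_{U_sV_s}v\|\le\tfrac12\eta\|v\|. \tag{2.7}$$

**Proof: A small cover.** Choose greedily a maximal family of strong entries $(i_a,j_a)$, $a=1,\dots,p$, of $M_{U_sV_s}$ that lie in distinct rows and distinct columns. Join two distinct numbers $a,c$ by an edge if $M_{i_aj_c}\ne0$ or $M_{i_cj_a}\ne0$. This graph has at most $(d-1)p$ edges. By Turán's theorem, it has an independent set of size at least $p/(2d-1)$.

The rows and columns of that independent set form a diagonal submatrix with strong diagonal entries. Hence $\|M_{U_sV_s}v\|\ge\eta\|v\|$ for every $v$ supported on those columns. Comparing with (2.7), we obtain $p\le(2d-1)|Y_s|$.

Let $Z$ consist of $Y_s$ and of all the indices $i_a,j_a$. Let $U=U_s\setminus Z$ and $V=V_s\setminus Z$. By maximality, $M_{UV}$ has no strong entry. Moreover,
$$|Z|\le4d|Y_s|\le\theta\sigma/2,\qquad \min\{|U|,|V|\}\ge\sigma-|Z|\ge\sigma/2>0 .$$
These two inequalities give the conclusion. ⋄

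**Definition (decomposition).** A decomposition is a partition $(S;J_1,\dots,J_k)$ of $\{1,\dots,n\}$, with nonempty *blocks* $J_a$, such that $M_{J_aJ_c}$ has no strong entry for $a<c$.

To *split* a block that has a witness, we apply Theorem 2.3, move $Z$ to $S$, and replace the block by $U,V$ in this order. The result is again a decomposition.

**COROLLARY 2.4.** *Assume **A1**, and let $S_0$ contain every row of $M$ with more than $d$ nonzeros. Start from $S=S_0$, with the remaining indices in one block. Any sequence of splits has length less than $n$ and keeps*
$$|S|\le|S_0|+\theta n\log n .$$
*In particular, there is a decomposition that satisfies this bound and in which no block has a witness.*

**Proof** Each split increases the number of blocks. We pay for $|Z|$ by charging $\theta$ to each index in the smaller of $U$ and $V$. The block of a charged index shrinks by a factor of at least two, so each index is charged at most $\log n$ times. ⋄

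### 2.3. Sharpness

Let $k\ge5$ be odd, and define $(Mz)_i=\frac12z_i+z_{i-1}$, with indices modulo $k$. This P matrix is, up to scaling and transposition, the cyclic example of Morris [17].

Let $\varepsilon\le1/4$. Take $\Delta_i=1/4$ for $i\le\ell=(k+1)/2$ and $\Delta_i=7/2$ otherwise. With $a_i=\frac12+\Delta_i$, substitution around the cycle gives
$$|(M+\Delta)^{-1}_{\ell1}|=\frac1{a_1\cdots a_\ell}\cdot\frac{a_1\cdots a_k}{1+a_1\cdots a_k}\ge\frac12\Big(\frac43\Big)^{k/2}.$$
In a direct sum of $n/k$ copies, any decomposition with $|S|<n/k$ has a whole cycle inside one block. Thus, for fixed $d$, $\varepsilon\le 1/4$, and $\eta$, the trade-off between $|S|$ and $\log\kappa$ in Corollary 2.4 is optimal up to logarithmic factors.

The same matrix shows why bounds in terms of the handicap do not give our results. The handicap is the least $\chi\ge0$ such that, for every $z$, the negative terms among the $z_i(Mz)_i$ have total modulus at most $1+4\chi$ times the sum of the positive ones. For $z_i=(-3/2)^{i-1}$, the first term is $\frac12+(3/2)^{k-1}$ and the others are $-z_i^2/6$. Summing the defining inequality over the cyclic shifts of $z$, we obtain $1+4\chi\ge(3/2)^{k-1}/9$ for every positive row scaling of $M$.

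## 3. A Subexponential Algorithm

Let $B$ be a box that contains $0$, with bounds that are rational or infinite. Let $\pi$ be the projection onto $B$. We call $(y,w)$ a *complementary pair* if $y=\pi(y-w)$. For $B=\mathbb R^n_+$, this means $0\le y\perp w\ge0$. The problem is
$$\text{(LCP)}\qquad\text{find a complementary pair with } w=My+q .$$

**Definition (backward error).** A complementary pair has backward error at most $\delta$ if $r=My+q-w$ satisfies
$$\|r\|_\infty\le\delta\beta,\qquad\text{where }\beta=\|M\|_\infty\|y\|_\infty+\|q\|_\infty. \tag{3.1}$$

As for linear equations [18], such a pair solves a nearby problem exactly. If $\beta>0$, choose $j$ with $|y_j|=\|y\|_\infty$. Subtract $\beta^{-1}\|M\|_\infty\operatorname{sign}(y_j)\,re_j^T$ from $M$, and subtract $\beta^{-1}\|q\|_\infty r$ from $q$. Both changes have relative size at most $\delta$ in the $\infty$-norm, and together they cancel $r$.

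### 3.1. The Relaxed Problem

We make the bounds compliant and add a Tikhonov term, as is common for P₀ problems [7]. The relaxed problem is the equation $\Phi(z)=0$, where
$$\Phi(z)=Mz+q+\psi(z),\qquad\psi(z)=\varepsilon z+\frac{z-\pi(z)}\varepsilon .$$
Each $\psi_i$ is a piecewise linear function of $z_i$, with slopes $\varepsilon$ and $\varepsilon+1/\varepsilon$, and $\psi(0)=0$. A point $z$ defines the complementary pair $y=\pi(z)$, $w=(y-z)/\varepsilon$. Its residual is
$$r=My+q-w=\Phi(z)+\varepsilon\big((M+\varepsilon I)w-y\big). \tag{3.2}$$

**LEMMA 3.1.** *Assume **A1** and $\|M\|_\infty\ge1$. Let $0<\delta\le1$ and $\varepsilon\le\delta/(8n)$. If $\|\Phi(z)\|\le\delta\|q\|_\infty/8$, then the pair defined by $z$ has backward error at most $\delta$.*

**Proof** We have $\|y\|_\infty\le\beta$, $\|w\|_\infty\le\beta+\|r\|_\infty$, and $\|M+\varepsilon I\|_\infty\le2n$. From (3.2),
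$$\|r\|_\infty\le\tfrac\delta8\beta+\tfrac\delta4(\beta+\|r\|_\infty)+\tfrac\delta8\beta ,$$
which implies (3.1). ⋄

**LEMMA 3.2.** *Assume **A1**, and let $J$ be an index set.*

1. *The map $\Phi$ is $\alpha$-Lipschitz. If $z$ and $z'$ agree outside $J$, then $\|z-z'\|\le\Gamma\|\Phi_J(z)-\Phi_J(z')\|$.*
2. *For any values of the other variables, the equations $\Phi_J(z)=0$ have a unique solution $z_J$.*
3. *Let $i\notin J$, and fix the variables outside $J\cup\{i\}$. Let $g(t)$ be the value of $\Phi_i$ when $z_i=t$ and $\Phi_J=0$. All difference quotients of $g$ lie in $[\varepsilon,2\alpha^2\Gamma]$.*

**Proof** For any $z,z'$ we have $\Phi(z)-\Phi(z')=A(z-z')$, where $A=M+\Delta$ and $\Delta$ is admissible. Part 1 follows from (2.2).

By part 1, the map $z_J\mapsto\Phi_J(z)$ is injective and has closed range. Its range is open by invariance of domain. This proves part 2.

A difference quotient of $g$ is a Schur complement,
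$$A_{ii}-A_{iJ}A_{JJ}^{-1}A_{Ji}=\det A_{KK}/\det A_{JJ},\qquad K=J\cup\{i\}.$$
The left side is at most $\alpha+\alpha^2\Gamma$. The expansion (2.1) gives $\det A_{KK}\ge\Delta_i\det A_{JJ}$, so the right side is at least $\varepsilon$. ⋄

### 3.2. Two Subroutines

From now on the data are rational and $\varepsilon$ is a power of two. Time is measured in bit operations. The first subroutine is a damped Newton method with smoothing of the kind used in [4].

**LEMMA 3.3.** *Assume **A1**. Let $F(u)=M_{JJ}u+p+\psi_J(u)$ for a rational vector $p$, and let $\rho>0$. In time polynomial in $\kappa$, $1/\varepsilon$, and the length of the data, one can compute either a witness for $J$ or a point $u$ with $\|F(u)\|\le\rho$.*

**Proof** Start with $u=0$ and a power of two $R\ge\|p\|$. We show how to pass from $\|F(u)\|\le R$ to $\|F(u)\|\le R/2$, or else find a witness. We repeat this stage until $R\le\rho$.

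Put $s=\varepsilon R/(8n)$. Replace each $\psi_i(t)$ by its average over $[t-s,t+s]$, and call the resulting map $\tilde F$. The averaged function is piecewise quadratic and differs from $\psi_i$ by at most $s/\varepsilon$. Its derivative lies in $[\varepsilon,2/\varepsilon]$ and has Lipschitz constant $1/(2s\varepsilon)$. Hence $\|\tilde F-F\|\le R/8$ everywhere, and every Jacobian of $\tilde F$ has the form $M_{JJ}+\Delta$ with $\Delta$ admissible. At the start of the stage, $\|\tilde F(u)\|\le2R$.

Assume that $R/4\le\|\tilde F(u)\|\le2R$. We invert the Jacobian at $u$, and we stop if its $\Delta$ is a witness. Otherwise the Newton direction $v$ satisfies $\|v\|\le n\kappa\|\tilde F(u)\|$. For $t=\varepsilon^2/(8n^3\kappa^2)$, we obtain
$$\|\tilde F(u+tv)\|\le(1-t)\|\tilde F(u)\|+\frac{t^2\|v\|^2}{4s\varepsilon}\le\Big(1-\frac t2\Big)\|\tilde F(u)\| .$$
We round $u+tv$ to a dyadic grid, with an error of norm at most $tR/(16\alpha)$. Since $\tilde F$ is $\alpha$-Lipschitz, the residual still decreases by the factor $1-t/4$.

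After $O(1/t)$ steps we have $\|\tilde F(u)\|<R/4$, and thus $\|F(u)\|\le R/2$. Lemma 3.2 bounds the magnitude of the iterates, and the rounding bounds their denominators. All numbers therefore have polynomial length. ⋄

The second subroutine is a bisection. Nested bisection has been used in a similar way for contraction maps [8]. A *solver for $J$* is a procedure that, given $\rho>0$ and the variables outside $J$, returns $z_J$ with $\|\Phi_J(z)\|\le\rho$.

**LEMMA 3.4.** *Assume **A1**. Let $i\notin J$, let $\bar z$ be the vector of the variables outside $J\cup\{i\}$, and let $0<\rho\le1$. Let $R\ge1$ be a power of two with $R\ge\Gamma(\|q\|+\alpha\|\bar z\|)$. A solver for $J\cup\{i\}$ is obtained from $O(\log(\alpha\Gamma R/\rho))$ calls to a solver for $J$. Each call has tolerance $\rho/(4\alpha\Gamma)$ and a dyadic value $z_i\in[-R,R]$ of length $O(\log(\alpha\Gamma R/\rho))$.*

**Proof** Let $g$ be the increasing function of Lemma 3.2. By part 1 of that lemma, its zero lies in $[-R,R]$. We set $z_i$ to the midpoint $t$ of the current interval and call the solver for $J$. By part 1 again, $|\Phi_i(z)-g(t)|\le\rho/4$.

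If $|\Phi_i(z)|\le\rho/2$, we return $z$, which has the required residual. Otherwise $g(t)$ has the sign of $\Phi_i(z)$, and we keep the half of the interval that contains the zero. Once the interval is shorter than $\rho/(8\alpha^2\Gamma)$, we have $|g(t)|\le\rho/4$, and the procedure stops. ⋄

### 3.3. The Main Result

Let $M\neq0$ now be an integer P₀ matrix, and let $\omega=\max_{i,j}|M_{ij}|$. If $q=0$, the pair $(0,0)$ solves (LCP). Otherwise we use the algorithm in Table 3.1.

> Divide $M$ and $q$ by $\omega$. Put $\eta=1/\omega$ and $\rho=\min\{1,\delta\|q\|_\infty/8\}$. Let $\varepsilon$ be the largest power of two not exceeding $\delta/(8n)$.
>
> Choose $d$, $\theta$, and $S_0$ as in Corollary 2.4. Put $S=S_0$, and put the other indices in one block.
>
> **SOLVE** Seek $z$ with $\|\Phi(z)\|\le\rho$ by applying Lemma 3.4 once for each index of $S$. In the innermost call, solve for $z_{J_1},\dots,z_{J_k}$, in this order, by Lemma 3.3.
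>
> If a witness is found, split its block and restart from **SOLVE**.
>
> Otherwise return $y=\pi(z)$ and $w=\omega(y-z)/\varepsilon$.

TABLE 3.1. *Separator algorithm*

**THEOREM 3.5.** *Let $M\neq0$ be an integer P₀ matrix of order $n\ge2$, with $\omega=\max_{i,j}|M_{ij}|$. Let $q$ and $\delta\in(0,1]$ be rational, and let $B$ be a box as above. Let $L\ge n$ be the length of $(M,q,B,\delta)$, and put $b=\log(n\omega/\delta)$. With suitable parameters, the algorithm in Table 3.1 returns a complementary pair with backward error at most $\delta$ in time*

1. *$\exp(O(\sqrt{ndb}\,\log^2L))$, if $M$ has at most $d$ nonzeros per row;*
2. *$\exp(O((mnb)^{1/3}\log^2L))$, if $M$ has at most $m$ nonzeros and $m\ge n$.*

*The implied constants are absolute.*

**Proof: Correctness.** After the division by $\omega$, Assumption **A1** holds, $\|M\|_\infty\ge1$, and every nonzero entry is strong. Hence $M_{J_aJ_c}=0$ for $a<c$, and solving for a block does not affect the equations of the earlier blocks.

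When the innermost call has tolerance $\rho'$, we solve each block with tolerance $\rho'/n$. Unless a witness is found, this procedure is a solver for the complement of $S$. Lemma 3.4 then produces $z$ with $\|\Phi(z)\|\le\rho$. By Corollary 2.4, there are fewer than $n$ restarts. Lemma 3.1 gives (3.1), and that inequality is unchanged when $M$, $q$, and $w$ are multiplied by $\omega$.

**Proof: Running time.** Take the least allowed $R$ in Lemma 3.4. From one level of the bisection to the next, $\log(1/\rho)$ and $\log(1+\|q\|+\|\bar z\|)$ increase by $O(\log\Gamma)$. There are at most $n$ levels, and $\log\Gamma=O(nb)$. Each level therefore makes $L^{O(1)}$ calls to the next one, with arguments of length $L^{O(1)}$.

Within an innermost call, part 1 of Lemma 3.2, applied to the union of the blocks already solved, bounds the values passed to the next block. We have $h=O(b)$ and $1/\varepsilon\le\kappa$. By Lemma 3.3, such a call takes time $(L\kappa)^{O(1)}$. Using Corollary 2.4, we obtain the total time
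$$L^{O(1+|S_0|+\theta n\log n)}\cdot2^{O(db(\log n)/\theta)}. \tag{3.3}$$
If $S_0$ contains all the indices, there are no blocks and the time is $L^{O(n)}$.

Consider part 1. If $db\ge n$, we put all the indices in $S_0$ and use $n\le\sqrt{ndb}$. Otherwise we take $S_0=\emptyset$ and a power of two $\theta$ with $\theta\le\sqrt{db/n}<2\theta$. The bound follows from (3.3).

Consider part 2. If $b\ge n$, then $n\le(mnb)^{1/3}$, and we put all the indices in $S_0$. Otherwise $m^2/(nb)\ge1$. We take $d=\lceil(m^2/(nb))^{1/3}\rceil$, and we let $S_0$ consist of the rows with more than $d$ nonzeros. Then
$$|S_0|\le m/d\le(mnb)^{1/3},\qquad\sqrt{ndb}\le\sqrt2\,(mnb)^{1/3},$$
and we conclude as in part 1. ⋄

For fixed $d$ and polynomial $\omega$ and $L$, the bound remains subexponential for errors as small as $\delta=2^{-n^{1-c}}$, where $c\in(0,1)$ is a constant.

The proof also shows that a well-connected sparsity pattern makes the problem easier. Assume, in part 1, that every partition $U,Z,V$ of the indices with $U,V\neq\emptyset$ and $M_{UV}=0$ has $|Z|>\theta\min\{|U|,|V|\}$. Then no split can occur, and the time is $L^{O(1)}2^{O(db(\log n)/\theta)}$.

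## 4. Almost All Conditions Can Be Met in Quasi-Polynomial Time

If we give up the conditions indexed by $S$, no bisection is needed. On a bounded box we can also neglect the entries that are not strong, so no lower bound on the nonzero entries is needed either.

**THEOREM 4.1.** *Let $B=[0,1]^n$. Let $M$ be a rational P₀ matrix with entries in $[-1,1]$ and at most $d\le n$ nonzeros per row. Let $q$ and $\delta,\gamma\in(0,1]$ be rational, and let $L$ be the input length. One can compute $y\in B$ such that*
$$|y_i-\pi_i(y_i-(My+q)_i)|\le\delta \tag{4.1}$$
*for all but at most $\gamma n$ indices $i$, in time $L^{O(1)}\exp(O(d\gamma^{-1}\log^2n\,\log(n/\delta)))$.*

**Proof** Truncating $q_i$ to $[-d-1,d+1]$ does not change the left side of (4.1) for any $y\in B$. We may therefore assume that $\|q\|_\infty\le d+1$. Put $\eta=\delta/(2d)$, $\theta=\gamma/\lceil\log n\rceil$, and $S_0=\emptyset$. Let $\varepsilon$ be the largest power of two not exceeding $\delta/(32d^2)$.

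Given the current decomposition, we set $y_S=0$ and treat the blocks in order. For $J=J_a$ we apply Lemma 3.3 with
$$\rho=\varepsilon,\qquad p=q_J+\sum_{c<a}M_{JJ_c}y_{J_c}.$$
If a witness is returned, we split $J$ and restart. Otherwise we set $y_J=\pi_J(u)$ and $w_J=(y_J-u)/\varepsilon$.

There are fewer than $n$ restarts, and $|S|\le\gamma n$ by Corollary 2.4. Since $h=O(\log(n/\delta))$, the time bound follows from (2.4) and Lemma 3.3.

In the last pass, let $r=M_{JJ}y_J+p-w_J$. We have $\|w_J\|_\infty\le3d+\|r\|_\infty$. The identity (3.2), written for the block $J$, gives
$$\|r\|_\infty\le2\varepsilon+2\varepsilon d\,(3d+\|r\|_\infty),$$
and hence $\|r\|_\infty\le\delta/2$. For $i\in J$, the later blocks contribute at most $d\eta=\delta/2$ to $(My+q)_i$. Thus $|(My+q)_i-w_i|\le\delta$. Since $y_i=\pi_i(y_i-w_i)$ and $\pi_i$ is nonexpansive, (4.1) holds for every $i\notin S$. ⋄

## 5. Optimization of Parameterized P Complementarity Problems

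We return to the problem class of [1], in the case of affine constraints without free state variables:
$$\text{(OP)}\qquad\min f(x,y,w)\quad\text{sbj. to}\quad x\in X,\quad Nx+My+q-w=0,\quad0\le y\perp w\ge0 .$$
Here $X$ is a box. We write $v=(x,y,w)$, $E=[N\ \ M\ \ {-I}]$, and $r(v)=Ev+q$. We denote by $\mathcal C$ the set of all $v$ with $x\in X$ and $0\le y\perp w\ge0$.

**Definition (strong stationarity).** A feasible point $v$ is strongly stationary if, for some multiplier $\mu$, the vector $\xi=\nabla f(v)+E^T\mu$ satisfies the following conditions.

- The vector $-\xi_x$ is normal to $X$ at $x$.
- If $y_i>0$ then $\xi_{y,i}=0$, and if $w_i>0$ then $\xi_{w,i}=0$.
- If $y_i=w_i=0$, then $\xi_{y,i}\ge0$ and $\xi_{w,i}\ge0$.

We assume that a rational $x^0\in X$ and an integer $R\ge1$ are given, with the following properties.

**B1** $M$ is an integer P matrix with at most $d$ nonzeros per row. The data $N$ and $q$ are rational, $\|E\|\le R$, and $\|Nx^0+q\|_\infty\le R$.

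**B2** The gradient of $f$ is $R$-Lipschitz, and $f\ge0$ on $\mathcal C$.

**B3** If $v=(x^0,y,w)\in\mathcal C$ and $\|r(v)\|_\infty\le1$, then $\|y\|_\infty\le R$ and $f(v)\le R$.

Assumptions **B2** and **B3** are quantitative forms of the assumptions in [1] that the objective is bounded below and that the infeasibility measure has bounded level sets.

**THEOREM 5.1.** *Assume **B1**–**B3**, and let $\delta\in(0,1]$ be rational. One can compute vectors $a,e$ of norm at most $\delta$ and a strongly stationary point of the program obtained from (OP) by replacing $f(v)$ with $f(v)+a^Tv$ and $q$ with $q+e$. The computation consists of*

1. *a first phase that takes time $\exp(O(\sqrt{nd\log(nR/\delta)}\,\log^2L))$, where $L$ is the length of $(M,N,q,x^0,R,\delta)$;*
2. *$O(R^4/\delta^4)$ projected gradient steps, in exact arithmetic.*

**Proof: First phase.** We find $v^0\in\mathcal C$ with $\|r(v^0)\|\le\delta/2$ and $f(v^0)\le R$. If $Nx^0+q=0$, we take $v^0=(x^0,0,0)$. Otherwise we apply Theorem 3.5 with $B=\mathbb R^n_+$, the vector $Nx^0+q$, and the tolerance
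$$\delta_0=\frac{\delta}{2n\,(nR(R+1)+R)} .$$
A pair with backward error at most $\delta_0$ and $\|y\|_\infty\le R+1$ has $\|r\|_\infty\le\delta/(2n)$. By **B3**, it then satisfies $\|y\|_\infty\le R$ and $f\le R$. It remains to show that the computed pair has $\|y\|_\infty\le R$.

Let $\hat M,\hat q$ be the data after the division by $\omega$, and let $\hat e=\Phi(z)$ be the final residual. For $t\in[0,1]$, consider the complementary pairs that satisfy
$$(\hat M+t\varepsilon I)y-\big(I+t\varepsilon(\hat M+t\varepsilon I)\big)w+\hat q=t\hat e .$$
For $t>0$, this is the relaxed problem with parameter $t\varepsilon$ and right side $t\hat e$. It has exactly one solution by Lemma 3.2. The same holds for $t=0$, because $M$ is a P matrix [5].

Each choice of complementary columns gives a matrix that is nonsingular for all $t\in[0,1]$. This follows from (2.1) for $t>0$ and from the P property for $t=0$. The solution is therefore bounded in $t$. It has a closed graph, so it is continuous.

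By Lemma 3.1, the solution has backward error at most $\delta_0$ for every $t$. Hence $\|y(t)\|_\infty$ never lies in $(R,R+1]$. Since $\|y(0)\|_\infty\le R$ by **B3**, we obtain $\|y(1)\|_\infty\le R$.

**Proof: Second phase.** This part is the standard analysis of projected gradient steps on a nonconvex set [2, 11]. We relax the equality constraint by the penalty
$$P(v)=f(v)+\tfrac c2\|r(v)\|^2,\qquad c=4R/\delta^2 .$$
The gradient of $P$ has Lipschitz constant $\ell=5R^3/\delta^2$, and $P(v^0)\le3R/2$.

Given $v\in\mathcal C$, let $v^+$ be a nearest point of $\mathcal C$ to $v-\nabla P(v)/(2\ell)$. It is computed separately for each $x_i$ and each pair $(y_i,w_i)$. Comparing $v^+$ with $v$, we obtain $\nabla P(v)^T(v^+-v)+\ell\|v^+-v\|^2\le0$. Thus
$$P(v^+)\le P(v)-\tfrac\ell2\|v^+-v\|^2 .$$
Since $P\ge0$ on $\mathcal C$, one of the first $\lceil27\ell R/\delta^2\rceil$ steps from $v^0$ has $\|v^+-v\|\le\delta/(3\ell)$. For that step we put
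$$\xi=\nabla P(v)+2\ell(v^+-v),\qquad a=\xi-\nabla P(v^+),\qquad e=-r(v^+).$$
Then $\|a\|\le3\ell\|v^+-v\|\le\delta$. From $P(v^+)\le3R/2$ we obtain $\|e\|\le\delta$.

The point $v^+$ is feasible for the perturbed program. Because it is a nearest point, $\xi^Tu\ge0$ for every direction $u$ along which a segment from $v^+$ stays in $\mathcal C$. This gives the three conditions on $\xi$ in the definition of strong stationarity. Finally, $\xi=\nabla f(v^+)+a+E^T\mu$ with $\mu=c\,r(v^+)$. ⋄

## 6. Conclusions

A regularized sparse P₀ matrix can be very ill-conditioned only if its strong entries admit a small directed separator (Theorem 2.3). For integer P₀ matrices with a bounded number of nonzeros per row, polynomially bounded entries, and input of polynomial length, this fact gives inverse polynomial backward error in time $2^{\tilde O(\sqrt n)}$ (Theorem 3.5). On the unit cube, for bounded rational entries and bounded row sparsity, all but a fixed fraction of the conditions can be met in quasi-polynomial time (Theorem 4.1). Under Assumptions **B1**–**B3**, we obtain a work bound for a strongly stationary point of a nearby MPCC (Theorem 5.1).

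Two questions remain open. The first concerns dense matrices. For them, (2.7) still gives a coupling block of low numerical rank, but our bisection needs a coupling through few coordinates. The second is whether backward error $\delta$ can be attained for all P matrices in time polynomial in $L$ and $1/\delta$. Section 2.3 shows that a better bound in Corollary 2.4 cannot achieve this by itself.
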